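# Two Whales Too Many: Sharp Limits on Power Balance under Weighted Quota Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Schneider, Wang and Grossi showed that no weighted quota rule makes Penrose–Banzhaf power proportional to stake on every profile, and they measured the imbalance of linear weights under Gamma-distributed stakes. We determine how far the imbalance can be reduced when weights may depend arbitrarily on the stake profile.

First, take a fixed number of whales and a growing ocean of small holders, and measure stakes in units of the Euclidean norm of the ocean's stakes. If the whales hold less than $\sqrt{8\pi}$ in total, power can be made asymptotically proportional to stake in Euclidean norm. This constant is optimal. Two whales with stakes in ratio $3:1$ and any larger total defeat every choice of weights and quota, although their share of the stake tends to zero.

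Second, for $n$ independent Gamma stakes of fixed shape $\alpha$, the least possible expected variance of the normalized power-stake ratios is $\exp(-(1+o(1))\sqrt{8\pi\alpha(\alpha+1)n})$. Suitable quotas slightly above $1/2$ attain this exponent. The quota $1/2$ attains exactly half of it.

## 1 Introduction

This paper asks how closely voting power can follow stake in Proof-of-Stake governance.

*Context: weighted quota rules.* Zhang et al. (2026), motivated by Cardano's Project Catalyst, model a treasury decision by a quota and a function that converts the stake profile into voting weights. They prove that no such rule always makes Banzhaf power proportional to stake. They then restrict attention to linear weights, draw stakes from a Gamma distribution, and compare quotas by the expected variance of the voters' power-stake ratios.

*Problem: the size of the unavoidable imbalance.* Their impossibility proof uses a voter whose stake is more than $2^{n-1}$ times any other. It leaves open whether much smaller whales can prevent balance. It also leaves open how small the variance can be made by nonlinear weights, and which quota is then best.

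*Contribution and plan of the paper.* Section 2 fixes notation. Section 3 finds the least total stake with which a fixed number of whales can prevent asymptotic balance, and the exact boundary for two whales (Theorem 3.1). The critical stake is $\sqrt{8\pi}$ times the Euclidean norm of the small stakes. Among $n$ equal small holders, this is a share of only about $5/\sqrt n$.

Section 4 shows that this threshold determines the optimal variance in the Gamma model, including the constant in the exponent (Theorem 4.1). The lower bounds hold for all weights and quotas. The matching constructions use irrational quotas $1/2+O(n^{-1/2})$, and we do not claim that they are computationally efficient. Earlier work is discussed next to the results it concerns.

## 2 Preliminaries

### 2.1 Weighted Games and Voting Power

The voters are $1,\dots,n$, with $n\ge3$, and a *stake profile* is a vector $s\in\mathbb R^n_{>0}$. A *weighted game* has a quota $\theta\in(0,1]$ and a nonzero weight vector $w\ge0$. We write ballots as $x\in\{-1,1\}^n$. A proposal is accepted when its supporters hold at least a fraction $\theta$ of the weight, that is, when
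$$w\cdot x\ge t:=\tau\|w\|_1,\qquad \tau:=2\theta-1 .$$
A *weighted quota rule* (WQR) fixes $\theta$ and assigns a weight vector to each profile.

Throughout, $x$ is uniformly random. If $f$ is the indicator of acceptance, the vector of Banzhaf indices is $B=2\,\mathbb E[f(x)x]$. We use three standard facts.

- Bessel's inequality: $\|\mathbb E[g(x)x]\|_2^2\le\mathbb E g^2$.
- Khintchine's inequality: $\mathbb E|u\cdot x|\ge\|u\|_2/\sqrt2$ (Szarek 1976).
- If $u$ has $k\ge1$ nonzero entries, then $\mathbb P(u\cdot x=t)\le k^{-1/2}$ for every $t$ (Erdős 1945).

### 2.2 Measures of Imbalance

**Definition 2.1 (Within-vector variance).** For a game and a profile, let
$$r_i=\frac{B_i/\|B\|_1}{s_i/\|s\|_1},\qquad \bar r=\frac1n\sum_i r_i,\qquad V=\frac1n\sum_i(r_i-\bar r)^2 .$$
For a profile $S$ of independent $\mathrm{Gamma}(\alpha,1)$ stakes, put
$$\mathcal V_n(\theta)=\mathbb E_S\min_w V,\qquad \mathcal V_n^*=\mathbb E_S\min_{\theta,w}V .$$

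Thus $\mathcal V_n(\theta)$ is the least within-vector variance of a WQR with quota $\theta$. In $\mathcal V_n^*$ the quota may also depend on the profile. We normalize the Banzhaf index, as Zhang et al. do in their experiments. Otherwise a rule could lower the variance by making everyone nearly powerless.

**Definition 2.2 (Whale sequence).** Fix $a_1\ge\dots\ge a_m>0$. A *whale sequence with limit $a$* is a sequence of profiles, with $n\to\infty$, such that $s_i\to a_i$ for $i\le m$ and the *ocean* $s'=(s_{m+1},\dots,s_n)$ satisfies $\|s'\|_2\to1$ and $\|s'\|_\infty\to0$. A sequence of weighted games *balances* it if
$$\left\|\frac{B}{\|B\|_2}-\frac{s}{\|s\|_2}\right\|_2\to0 .$$

The whales' share of the stake tends to zero, since $\|s'\|_1\ge\|s'\|_2^2/\|s'\|_\infty\to\infty$. Games with $\max_i|r_i-1|\to0$ balance the sequence.

A quota sequence $(\theta_n)$ has *type 1* if $\theta_n=1/2$. It has *type 2* if each $\theta_n$ is irrational and $0<\theta_n-1/2=O(n^{-1/2})$. Under Gamma stakes, type 2 includes the scale of the quota $\frac12(1+\|s\|_2/\|s\|_1)$ that Słomczyński and Życzkowski (2007) proposed for linear weights.

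### 2.3 Tail Profiles

For a real vector $u$ and $p\in[0,1]$, define
$$I_u(p)=\max\{\mathbb E[g(x)\,u\cdot x]:0\le g\le1,\ \mathbb Eg=p\}.$$
The maximum is attained by any $g$ of mean $p$ that equals $1$ above some level of $u\cdot x$ and $0$ below it. So $I_u(p)$ is the integral over $[1-p,1]$ of the quantile function of $u\cdot x$. The function $I_u$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. Also $I_u(1/2)=\frac12\mathbb E|u\cdot x|$, and therefore
$$I_u(p)\ge\min(p,1-p)\,\|u\|_2/\sqrt2. \tag{1}$$

The Gaussian counterpart is $I(p)=\varphi(\Phi^{-1}(p))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Its maximum is $I(1/2)=1/\sqrt{2\pi}$. The next lemma is a form of the known normal approximation for small weights (see Matulef et al. 2010).

**Lemma 2.3.** *Let $u=u^{(n)}$ satisfy $\|u\|_2\to1$ and $\|u\|_\infty\to0$.*

1. *$I_u\to I$ uniformly. In particular, $\mathbb E|u\cdot x|\to\sqrt{2/\pi}$.*
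2. *If $p_n\to p\in(0,1)$, then $I_w(p_n)\ge I(p)\,w\cdot u-o(1)$, uniformly over unit vectors $w$.*

*Proof.* By the central limit theorem, $u\cdot x$ converges in law to a standard normal $\zeta$. Second moments are bounded, so the quantile functions converge in $L^1$. This proves part 1.

For part 2, fix $\eta>0$. Choose a smooth $\psi:\mathbb R\to[0,1]$ with bounded derivatives such that $\psi(\zeta)$ is within $\eta$ of $\mathbf 1\{\zeta>\Phi^{-1}(1-p)\}$ in $L^2$. Put $g=\psi(u\cdot x)$. Taylor's theorem gives
$$\mathbb E[gx_i]=u_i\,\mathbb E\psi'(u\cdot x)+O_\psi(u_i^2).$$
Here $\mathbb E\psi'(u\cdot x)\to\mathbb E\psi'(\zeta)=\mathbb E[\zeta\psi(\zeta)]$, which is within $\eta$ of $I(p)$. Since $\sum u_i^4\to0$, both $\|\mathbb E[gx]-I(p)u\|_2$ and $|\mathbb Eg-p_n|$ are at most $\eta+o(1)$.

Raise or lower $g$ within $[0,1]$ until its mean is $p_n$. By Bessel's inequality, this moves $\mathbb E[gx]$ by at most $\sqrt\eta+o(1)$. Use the resulting function in the definition of $I_w(p_n)$, and let $\eta\to0$. ∎

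## 3 On Whales and Balanced Power

### 3.1 The Whale Threshold

For two whales, put
$$\Psi_1(a)=(a_1+a_2)\,I\!\left(\frac{a_1}{a_1+a_2}\right),\qquad
\Psi_2(a)=\frac{a_1+a_2}{2}\,I\!\left(\frac{a_1-a_2}{a_1+a_2}\right).$$

**Theorem 3.1.** *Consider a whale sequence with limit $a=(a_1,\dots,a_m)$, and let $\ell\in\{1,2\}$.*

1. *If $a_1+\dots+a_m<\ell\sqrt{2\pi}$, it can be balanced using any given quota sequence of type $\ell$.*
2. *The same holds if $m=2$ and $\Psi_\ell(a)<1$.*
3. *Let $m=2$. If $\Psi_1(a)>1$, no games with quota $1/2$ balance it. If $\Psi_2(a)>1$, no weighted games balance it, whatever their quotas.*

Both constants in part 1 are optimal. Indeed, $\Psi_1(a)=(a_1+a_2)/\sqrt{2\pi}$ when $a_1=a_2$, and $\Psi_2(a)=(a_1+a_2)/\sqrt{8\pi}$ when $a_1=3a_2$.

The argument has two halves. Part 3 follows from an inequality satisfied by every weighted game (Proposition 3.2). For parts 1 and 2, we find weights that would give exact proportionality if ties were resolved by suitable lotteries (Lemma 3.4). Removing the lotteries costs little unless ties are frequent. Frequent ties require all the weight to lie on a few voters, and those voters must then hold large stakes (Proposition 3.5). A type 2 quota lets us confine ties to a subspace of codimension two instead of one, which doubles the threshold.

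### 3.2 An Obstruction with Two Whales

For $h:\{-1,1\}^n\to[0,1]$, let $p_1,p_2,p_3,p_4$ be its conditional means given $(x_1,x_2)=(+,+),(+,-),(-,+),(-,-)$. The vector $b=2\,\mathbb E[hx]$ satisfies
$$b_1+b_2=p_1-p_4,\qquad b_1-b_2=p_2-p_3. \tag{2}$$
In this subsection, a prime deletes the first two coordinates of a vector.

**Proposition 3.2.** *Every weighted game with $B_1\ge B_2$ and $B_1>0$ satisfies*
$$\frac{B_1+B_2}{2}\,I_{w'}\!\left(\frac{B_1-B_2}{B_1+B_2}\right)\le B'\cdot w'. \tag{3}$$
*If its quota is $1/2$, then also*
$$(B_1+B_2)\,I_{w'}\!\left(\frac{B_1}{B_1+B_2}\right)\le B'\cdot w'. \tag{4}$$

*Proof.* Take $h=f$. Monotonicity and (2) give $p_1\ge p_2\ge p_3\ge p_4$. Once $x_1,x_2$ are fixed, $h$ is a threshold function of $w'\cdot x'$. Hence
$$B'\cdot w'=\frac12\sum_{j=1}^4I_{w'}(p_j)\ge\frac{I_{w'}(p_2)+I_{w'}(p_3)}2. \tag{5}$$

For $y,z\ge0$, let $G(y,z)=(y+z)I_{w'}(y/(y+z))$, with $G(0,0)=0$. This is the perspective of a concave function, so it is concave. It is also nonnegative on the whole quadrant. Consequently it is nondecreasing and subadditive in each argument separately. By (2), $2B_2=(p_1-p_2)+(p_3-p_4)$, so
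$$\begin{aligned}
G(B_1-B_2,2B_2)&\le G(p_2-p_3,p_1-p_2)+G(p_2-p_3,p_3-p_4)\\
&\le G(p_2,1-p_2)+G(1-p_3,p_3)\\
&=I_{w'}(p_2)+I_{w'}(p_3).
\end{aligned}$$
Together with (5), this proves (3).

For quota $1/2$, let $h=1/2$ on the ties $w\cdot x=0$, and $h=f$ elsewhere. The ties are invariant under $x\mapsto-x$, so $2\,\mathbb E[hx]=B$, and (5) still holds. Now $p_4=1-p_1$ and $p_3=1-p_2$. Thus $B_1=p_1+p_2-1\le p_2$ and $B_2=p_1-p_2\le1-p_2$. It follows that $G(B_1,B_2)\le I_{w'}(p_2)\le B'\cdot w'$. ∎

**Example 3.3.** Let a million voters hold one coin each, and let two whales hold $6000$ and $2000$ coins. The whales own less than $0.8\%$ of the stake. Suppose that $cs_i\le B_i\le Dcs_i$ for all $i$, where $c>0$ and $D<3$. By (1), (3) and Cauchy–Schwarz,
$$\min\{B_2,(B_1-B_2)/2\}\le\sqrt2\,\|B'\|_2 .$$
Hence $\min\{2,3-D\}\le\sqrt2D$, which gives $D>1.24$. In every weighted game, therefore, some voter has over $24\%$ more power per coin than another.

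These are statements about the inverse Banzhaf problem. The closest earlier obstruction is due to Alon and Edelman (2010) and was sharpened by Kurz (2014). Kurz (2012) studied the target $(3/4,1/4,0,\dots,0)$, whose ratio $3:1$ reappears here. Those bounds cover all simple games, but they need almost the entire target to lie on a few voters. In Theorem 3.1 the whales' share vanishes.

Conditioning on the large voters and analyzing the remaining threshold function is standard in work on Chow parameters (O'Donnell and Servedio 2011). Dubey and Shapley (1979) studied Banzhaf limits for large voters in an ocean with prescribed weights. To our knowledge, the thresholds above, with the weights optimized, are new.

### 3.3 Constructing the Weights

Fix a quota sequence of type $\ell$, and put $d=n-1+\ell$. Let $\hat x=x$ if $\ell=1$. Let $\hat x=(1,x)$ if $\ell=2$, with the extra coordinate numbered $0$. Define
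$$z(h)=2\,\mathbb E[h(x)\hat x],\qquad Z=\{z(h):0\le h\le1\}=\sum_x[0,2^{1-n}\hat x]\subset\mathbb R^d .$$
This is a full-dimensional zonotope with center $z(1/2)$. It is a version of the polytope of Chow parameters (Gopalan et al. 2015; Anthony 2026).

Let $F_v$ be the face of $Z$ on which $v\cdot z$ is maximal. Then $z(h)\in F_v$ exactly when $h=1$ wherever $v\cdot\hat x>0$ and $h=0$ wherever $v\cdot\hat x<0$. So $F_v$ is a translate of $\sum_{x\in T}[0,2^{1-n}\hat x]$, where $T=\{x:v\cdot\hat x=0\}$ is its *tie set*.

Call a face of dimension $n-1$ a *cell*. Its direction space $W$ is spanned by $\{\hat x:x\in T\}$, and $T=\{x:\hat x\in W\}$. For a uniform $\xi\in\{-1,1\}^d$, we have
$$\rho:=\mathbb P(x\in T)=\mathbb P(\xi\in W)\le2^{-\ell}. \tag{6}$$
The equality uses $W=-W$. The inequality is Odlyzko's (1988) observation that, on a subspace of codimension $\ell$, some $\ell$ coordinates are determined by the others.

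Write $\bar F$ for the projection of a face $F$ onto coordinates $1,\dots,n$. A profile is *generic* if none of its positive multiples lies in $\bar F$ for a face $F$ of dimension at most $n-2$. The remaining profiles lie in finitely many hyperplanes.

**Lemma 3.4.** *For every generic $s$ there are weights $w$, a number $\lambda>0$ and a function $0\le h\le1$ with the following properties. First, $2\,\mathbb E[hx]=\lambda s$. Second, $h$ agrees with the game $(\theta_n,w)$ outside $T=\{x:w\cdot x=t\}$. Third, $z(h)$ lies in a cell with tie set $T$.*

*Proof.* If $v_i<0$ for a voter $i$ and $z(h)\in F_v$, then $h$ is nonincreasing in $x_i$, so $z_i(h)\le0$. Hence, whenever $\bar F_v$ contains a positive multiple of $s$, the voter coordinates of $v$ are nonnegative.

For $\ell=1$, take the largest $\lambda$ with $\lambda s\in Z$. Let $w$ be an outer normal of a facet containing $\lambda s$, and let $h$ represent this point.

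For $\ell=2$, intersect $Z$ with the half-plane $\{(\mu,\lambda s):\mu\in\mathbb R,\ \lambda\ge0\}$. The result is a polygon whose base joins $z(0)=0$ to $z(1)=2e_0$. Its other sides form a path between these points, and each lies in a facet of $Z$. Choose integer outer normals $v^1,v^2,\dots$ of these facets, in order along the path.

Each normal has the form $v=(v_0,w)$ with $w\ge0$. Also $w\ne0$, because $\pm e_0$ expose only the endpoints of the base. Put $\tau(v)=-v_0/\|w\|_1$. The first facet contains $z(0)$, so $v^1\cdot\hat x\le0$ for all $x$, and $\tau(v^1)\ge1$. Likewise, the last normal has $\tau(v)\le-1$. These values are rational, while $\tau=2\theta_n-1\in(0,1)$ is irrational. Hence $\tau(v^j)>\tau>\tau(v^{j+1})$ for some $j$.

Some combination $v=(v_0,w)$ of these two normals, with positive coefficients, has $\tau(v)=\tau$. Then $F_v$ is the intersection of two distinct facets, so its dimension is at most $n-1$. It contains the common endpoint $(\mu,\lambda s)$ of the two sides, where $\lambda>0$. By genericity, $F_v$ is a cell. Let $h$ represent that endpoint. ∎

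**Proposition 3.5.** *In Lemma 3.4, let $J=\{i:w_i>0\}$, and let $B$ be the Banzhaf vector of $(\theta_n,w)$. There is $c_0>0$, depending only on the quota sequence, such that for all large $n$:*

- *(a) $\|B-\lambda s\|_\infty\le2\rho$ and $\|B-\lambda s\|_2\le2\sqrt\rho$.*
- *(b) $\lambda\|s\|_2\ge c_0$.*
- *(c) $\lambda\sum_{i\in J}s_i\ge1-\tau|J|$.*
- *(d) $\lambda\,u\cdot s\le2^{-\ell}\,\mathbb E|u\cdot x|$ for every $u$ that vanishes on $J$.*

*Proof.* (a) We have $B-\lambda s=2\,\mathbb E[(f-h)x]$ and $|f-h|\le\mathbf 1_T$. This gives the first bound, and Bessel's inequality gives the second.

(b) Put $Y=w\cdot x$. Since $t\ge0$ and $Y$ is symmetric,
$$\lambda\,w\cdot s=2\,\mathbb E[hY]\ge\mathbb E\big[|Y|\mathbf 1\{|Y|>t\}\big].$$
For $\tau=0$, the right side is $\mathbb E|Y|$. In general it is at least $\mathbb P(|Y|>t)\,\mathbb E|Y|$. By Khintchine and Cauchy–Schwarz, it suffices to bound $\mathbb P(Y>t)$ below when $0<\tau\le1/2$.

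Let $Q$ make the ballots independent with mean $\tau$. Under $Q$, the variable $U=Y-t$ is centered. Each ballot has kurtosis $(1+3\tau^2)/(1-\tau^2)\le3$, so $\mathbb E_QU^4\le3(\mathbb E_QU^2)^2$. Hölder's inequality gives $(\mathbb E_Q|U|)^2\ge\mathbb E_QU^2/3$. Therefore
$$Q(U>0)\ge\frac{(\mathbb E_Q|U|/2)^2}{\mathbb E_QU^2}\ge\frac1{12}.$$
By Cauchy–Schwarz, $Q(U>0)^2\le(1+\tau^2)^n\,\mathbb P(Y>t)$. Since $n\tau^2=O(1)$, (b) follows.

(c) By symmetry and convexity, $\mathbb E|Y-t|\ge\mathbb E|Y|\ge\|w\|_\infty$. Thus
$$\lambda\,w\cdot s=\mathbb E[(2h-1)Y]\ge\mathbb E|Y-t|-t\ge\|w\|_\infty(1-\tau|J|).$$
Now use $w\cdot s\le\|w\|_\infty\sum_{i\in J}s_i$.

(d) The set $T$, and the values of $h$ outside it, depend only on $x_J$. So the complement of $T$ contributes zero to $\lambda\,u\cdot s=\mathbb E[(2h-1)\,u\cdot x]$. The set $T$ contributes at most $\rho\,\mathbb E|u\cdot x|$. Apply (6). ∎

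### 3.4 Deriving the Threshold

*Proof of Theorem 3.1.* For parts 1 and 2, perturb the profiles by $o(1)$ in Euclidean norm so that they are generic and, in part 2, $s_1>s_2$. This does not affect Definition 2.2. Use the weights of Lemma 3.4.

If $|J|\to\infty$, then $\rho\to0$ by Erdős's bound, and Proposition 3.5(a,b) gives balance. Otherwise, pass to a subsequence on which $|J|$ is bounded. We show that this contradicts the hypothesis. Let $u$ equal $s$ on the ocean voters outside $J$, and zero elsewhere. Then $u\cdot s=\|u\|_2^2\to1$ and $\|u\|_\infty\to0$.

**Part 1.** Proposition 3.5(d) and Lemma 2.3 give $\lambda\le2^{-\ell}\sqrt{2/\pi}+o(1)$. By (c),
$$\sum_i a_i\ge2^\ell\sqrt{\pi/2}=\ell\sqrt{2\pi},$$
a contradiction.

**Part 2.** We first show that $J\subseteq\{1,2\}$ for large $n$. Let $p=\mathbb E[h\mid x_J]$ and $i\in J$. The function $p$ is nondecreasing in $x_i$, so $\lambda s_i$ is the expected absolute change of $p$ when $x_i$ is flipped. The flip takes a tie to a non-tie, where $p\in\{0,1\}$. Hence $\lambda s_i\ge\mathbb E\min(p,1-p)$. It follows that
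$$\lambda\|u\|_2^2=2\,\mathbb E[(h-p)\,u\cdot x]\le2\|u\|_2\sqrt{\mathbb E[p(1-p)]}\le2\|u\|_2\sqrt{\lambda s_i}.$$
So $s_i\ge\lambda\|u\|_2^2/4$, which is bounded away from zero by (b). Thus $i$ is a whale.

Now use (2) for $h$, and put $q=(s_1-s_2)/(s_1+s_2)>0$. The definition of $I_{s'}$ gives
$$\lambda\|s'\|_2^2\le\frac12\sum_{j=1}^4I_{s'}(p_j). \tag{7}$$

If $\ell=1$, the existence of ties forces $w_1=w_2>0$. Then $p_1=1$ and $p_4=0$, so $\lambda=1/(s_1+s_2)$ and $p_2-p_3=q$. By concavity and symmetry, the right side of (7) is at most $I_{s'}((1+q)/2)$. In the limit, $\Psi_1(a)\ge1$, a contradiction.

If $\ell=2$, then $W$ is spanned by $e_3,\dots,e_n$ and the vectors $(1,x_1,x_2,0,\dots,0)$ for tied pairs $(x_1,x_2)$. Since $\dim W=n-1$, exactly one pair is tied, and so $w_1,w_2>0$. That pair is neither $(+,+)$ nor $(-,-)$, since either would give $p_2=p_3$. Hence again $p_1=1$, $p_4=0$ and $\lambda=1/(s_1+s_2)$. Moreover, $(p_2,p_3)$ is $(q,0)$ or $(1,1-q)$. The right side of (7) is therefore $I_{s'}(q)/2$. In the limit, $\Psi_2(a)\ge1$, a contradiction.

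**Part 3.** Suppose that some games balance the sequence, and put $b=\|s\|_2B/\|B\|_2$. Then $\|b-s\|_2\to0$. Eventually $b'\ne0$, so $w'\ne0$, and we scale the weights so that $\|w'\|_2=1$.

If $\Psi_2(a)>1$, then $q_n=(b_1-b_2)/(b_1+b_2)$ tends to $q=(a_1-a_2)/(a_1+a_2)\in(0,1)$. Inequality (3) is homogeneous in $B$. Combined with Lemma 2.3, it gives
$$\frac{b_1+b_2}{2}\,I_{w'}(q_n)\le w'\cdot s'+o(1)\le\frac{I_{w'}(q_n)}{I(q)}+o(1).$$
By (1), $I_{w'}(q_n)$ is bounded away from zero. Dividing by it gives $\Psi_2(a)\le1$, a contradiction.

For quota $1/2$, argue in the same way with $q_n=b_1/(b_1+b_2)$ and inequality (4), which is symmetric in the two whales. This gives $\Psi_1(a)\le1$. ∎

## 4 Optimal Within-Vector Variance

### 4.1 The Exact Exponent

Fix $\alpha>0$, and put $\sigma=\sqrt{\alpha(\alpha+1)n}$, so that $\mathbb E\|S\|_2^2=\sigma^2$.

**Theorem 4.1.** *For independent Gamma stakes of shape $\alpha$, as $n\to\infty$,*
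$$\mathcal V_n^*=\exp\!\big(-(\sqrt{8\pi}+o(1))\,\sigma\big).$$
*The same formula holds for $\mathcal V_n(\theta_n)$ for every quota sequence of type 2. At the majority quota,*
$$\mathcal V_n(1/2)=\exp\!\big(-(\sqrt{2\pi}+o(1))\,\sigma\big).$$

The earlier obstructions do not reach this scale, because Gamma profiles with most of their stake on a bounded number of voters have probability $e^{-\Omega(n)}$. On the positive side, Penrose-type limit theorems (Lindner and Machover 2004) concern prescribed weights, and the algorithm of De et al. (2014) assumes a target that is close to attainable. For linear weights, the simulations of Zhang et al. favor quotas near $1/2$. Theorem 4.1 shows that, with optimized weights, the quota $1/2$ itself loses half of the exponent.

The lower bounds come from the probability of drawing two whales just beyond the threshold. For the upper bounds, Erdős's estimate of $\rho$ is too weak. We show that, for profiles of norm $O(\sqrt n)$, either $|J|$ is bounded or $\rho$ is exponentially small, except with probability $e^{-n}$. The reason is that the area of a cell is controlled by the probability that random sign vectors span its direction space.

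### 4.2 Bounding the Frequency of Ties

Let $W\subset\mathbb R^d$ be an $(n-1)$-dimensional subspace spanned by sign vectors. Write $\rho(W)=\mathbb P(\xi\in W)$. Let $P_W$ be the probability that $n-1$ independent uniform sign vectors span $W$. Call $W$ *$(k,\delta)$-exceptional* if $\rho(W)>e^{-\delta n}$ and more than $k$ standard basis vectors lie outside $W$.

The next lemma uses the replacement argument of Kahn, Komlós and Szemerédi (1995) and the Fourier comparison of Halász (1977); see also Tao and Vu (2006). We include a proof because we need codimension two and an arbitrarily small base.

**Lemma 4.2.** *For every $\varepsilon>0$ there are $k$ and $\delta>0$ such that, for large $n$ and $d\in\{n,n+1\}$, the sum of $P_W$ over all $(k,\delta)$-exceptional $W$ is at most $\varepsilon^n$.*

*Proof.* Fix a large integer $L$, and put $\nu=1/(16L^2)$ and $\delta=\nu/2$. Let $\omega\in\{0,\pm1\}^d$ have independent symmetric coordinates, each nonzero with probability $\nu$. For an exceptional $W$, write $\rho=\rho(W)$ and $\rho'=\mathbb P(\omega\in W)$. We first show that $\rho'\ge L\rho/2$ when $k$ is large in terms of $L$.

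Since $W$ is rational, there is an integer vector $v\in W^\perp$ that is not orthogonal to any vector of $\{0,\pm1\}^d\setminus W$. It has more than $k$ nonzero entries. On $\mathbb R/\mathbb Z$, put
$$g(t)=\Big(\sum_j\sin^2(\pi v_jt)\Big)^{1/2},\qquad H=\max g .$$
Then $H^2\ge\int g^2\ge k/2$. Fourier inversion, with the substitution $2t\mapsto t$ in the first line, gives
$$\begin{aligned}
\rho&\le\int\prod_j|\cos(\pi v_jt)|\,dt\le\int e^{-g^2/2},\\
\rho'&=\int\prod_j\big(1-2\nu\sin^2(\pi v_jt)\big)\,dt\ge\int e^{-g^2/(4L^2)}\ge e^{-H^2/(4L^2)}.
\end{aligned}$$

Let $C_y=\{g\le y\}$. The function $g$ is subadditive, so the $L$-fold sum of $C_y$ lies in $C_{Ly}$. Raikov's (1939) inequality states that $|C+C'|\ge\min(1,|C|+|C'|)$ for nonempty closed subsets of the circle. For $y<H/L$ we have $|C_{Ly}|<1$, and hence $|C_y|\le|C_{Ly}|/L$. Therefore
$$\rho\le\int_0^\infty|C_y|\,ye^{-y^2/2}\,dy\le\frac1L\int e^{-g^2/(2L^2)}+e^{-H^2/(2L^2)}\le\Big(\frac1L+e^{-k/(8L^2)}\Big)\rho' .$$
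This proves the comparison.

Now let $b=\lfloor n/2\rfloor$. By the observation used in (6), $\omega$ lies in a given subspace of dimension less than $b$ with probability at most $(1-\nu)^{n/2}\le e^{-\delta n}<\rho$. So $b$ independent copies of $\omega$ are linearly independent members of $W$ with probability at least $((L/2-1)\rho)^b$.

Suppose that this happens, and that $n-1$ further independent sign vectors span $W$. Then some $b$ of the sign vectors can be replaced by the copies of $\omega$ without changing the span. The replaced vectors also lie in $W$. Let $P'_W$ be the probability that $b$ copies of $\omega$ and $n-1-b$ sign vectors span $W$. A union bound over the replaced indices gives
$$P_W\,((L/2-1)\rho)^b\le2^nP'_W\,\rho^b .$$
Since $\sum_WP'_W\le1$, the required sum is at most $2^n(L/2-1)^{-b}$. This is at most $\varepsilon^n$ when $L$ is large. ∎

**Proposition 4.3.** *Fix a quota sequence of type $\ell$ and a number $A>0$. There are $k$ and $\delta>0$ and, for large $n$, a set $D$ with $\mathbb P(S\in D)\le e^{-n}$ such that the following holds. For every generic $s\notin D$ with $\|s\|_2\le A\sqrt n$, the weights of Lemma 3.4 satisfy $|J|\le k$ or $\rho\le e^{-\delta n}$.*

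*Proof.* Take $k$ and $\delta$ from Lemma 4.2, with $\varepsilon$ chosen below. If $|J|>k$ and $\rho>e^{-\delta n}$, the cell of Lemma 3.4 has an exceptional direction space, since $e_i\notin W$ for $i\in J$. By Proposition 3.5(b), $1/\lambda\le R:=A\sqrt n/c_0$. Hence $s$ belongs to
$$D=\bigcup_F\{cy:y\in\bar F,\ 0\le c\le R\},$$
where $F$ ranges over the cells with exceptional direction spaces.

The $(n-1)$-volume of a zonotope of dimension at most $n-1$ is the sum, over sets of $n-1$ generators, of the volumes of the parallelepipeds they span (Shephard 1974). The generators of $\bar F$ are the vectors $2^{1-n}x$ with $x\in T$, each of length $2^{1-n}\sqrt n$. A set contributes only if the corresponding vectors $\hat x$ span $W$. There are $2^{n(n-1)}P_W/(n-1)!$ such sets. Thus
$$\operatorname{vol}_{n-1}(\bar F)\le\frac{(2\sqrt n)^{n-1}}{(n-1)!}\,P_W .$$

By Bessel's inequality applied to $2h-1$, the set $\bar F$ lies in the unit ball. So the pyramid over $\bar F$ in the definition of $D$ has volume at most $R^n\operatorname{vol}_{n-1}(\bar F)/n$.

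The cells with a given direction space $W$ correspond to distinct vertices of the projection of $Z$ onto $W^\perp$. That projection is a zonotope of dimension at most two with at most $2^n$ generators, so there are at most $2^{n+1}$ such cells. Lemma 4.2 now gives
$$\operatorname{vol}(D)\le2^{n+1}R^n\,\frac{(2\sqrt n)^{n-1}}{n!}\,\varepsilon^n\le(4eA\varepsilon/c_0)^n .$$

The Gamma density $\gamma$ lies in $L^\kappa$ for some $\kappa>1$. By Hölder's inequality, $\mathbb P(S\in D)\le\|\gamma\|_\kappa^n\operatorname{vol}(D)^{1-1/\kappa}$. This is at most $e^{-n}$ for small enough $\varepsilon$. ∎

### 4.3 Deriving the Variance

*Proof of Theorem 4.1.* Fix $\eta\in(0,1/2)$.

**Lower bounds.** Let $a=(1+\eta)\sqrt{\pi/2}\,(3,1)$, so that $\Psi_2(a)=1+\eta$. Write $S'=(S_3,\dots,S_n)$, and let $E_n$ be the event
$$S_i\in[a_i\sigma,a_i\sigma+1]\ \ (i=1,2),\qquad \big|\|S'\|_2/\sigma-1\big|\le n^{-1/4},\qquad \|S'\|_\infty\le n^{1/4}.$$
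The conditions on $S'$ hold with probability tending to one. By independence and the form of the Gamma density,
$$\mathbb P(E_n)=\exp\!\big(-((1+\eta)\sqrt{8\pi}+o(1))\,\sigma\big).$$

We claim that, for some $c>0$ and all large $n$, every weighted game has $V\ge c/n$ on every profile in $E_n$. Otherwise there is a sequence of such profiles and games with $nV\to0$, and so $\max_i r_i-\min_i r_i\to0$. The stake-weighted mean of the $r_i$ is $1$, so $\max_i|r_i-1|\to0$. These games balance the whale sequence obtained by dividing the profiles by $\sigma$. This contradicts Theorem 3.1(3).

Hence $\mathcal V_n^*\ge(c/n)\,\mathbb P(E_n)$, and we let $\eta\to0$. For quota $1/2$, use $a=(1+\eta)\sqrt{\pi/2}\,(1,1)$ and $\Psi_1$ instead.

**Upper bounds.** Fix a quota sequence of type $\ell$. The profile is almost surely generic. We use the weights of Lemma 3.4 outside a few rare events, which we bound in turn.

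*Step 1: the norm of the profile.* Put $M=14\sigma$ and $Y_i=S_i^2\mathbf 1\{S_i\le M\}$. Markov's inequality gives $\mathbb P(\max_iS_i>M)\le n2^\alpha e^{-7\sigma}$. Since $Y_i/(2M)\le S_i/2$ and $e^y\le1+ye^y$,
$$\mathbb Ee^{Y_i/(2M)}\le1+\frac C{2M},\qquad C:=\mathbb E[S_1^2e^{S_1/2}]<\infty .$$
With $A^2=C+196\,\alpha(\alpha+1)$, it follows that $\mathbb P(\sum_iY_i>A^2n)\le e^{-7\sigma}$. So $\|S\|_2\le A\sqrt n$ except with probability at most $e^{-6\sigma}$, for large $n$. Take $k$, $\delta$ and $D$ from Proposition 4.3 for this $A$.

*Step 2: weights on at most $k$ voters.* Choose $K$ with $\mathbb E[S_1^2\mathbf 1\{S_1\le K\}]>(1-\eta)^2\alpha(\alpha+1)$. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$,
$$\sum_iS_i^2\mathbf 1\{S_i\le K\}\ge(1-\eta)^2\sigma^2+kK^2 .$$
Suppose that this holds and $|J|\le k$. Put $u_i=S_i\mathbf 1\{S_i\le K,\ i\notin J\}$. Then $u\cdot S=\|u\|_2^2\ge(1-\eta)^2\sigma^2$ and $\|u\|_\infty\le K$. Proposition 3.5(c,d) and Lemma 2.3 give, for large $n$,
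$$\sum_{i\in J}S_i\ge(1-k\tau)\,\frac{2^\ell\|u\|_2^2}{\mathbb E_x|u\cdot x|}\ge y:=(1-2\eta)\,\ell\sqrt{2\pi}\,\sigma .$$
Since $\mathbb Ee^{(1-\eta)S_1}=\eta^{-\alpha}$, the probability that some $k$ stakes sum to at least $y$ is at most $n^k\eta^{-k\alpha}e^{-(1-\eta)y}$.

*Step 3: the remaining profiles.* Exclude the events of Steps 1 and 2. Exclude also $S\in D$ and $\min_iS_i<e^{-\delta n/2}$, which have probability $e^{-\Omega(n)}$. On what remains, $|J|>k$, and so $\rho\le e^{-\delta n}$. By Proposition 3.5(a,b), uniformly in $i$,
$$B_i=\lambda S_i\big(1+O(\sqrt n\,e^{-\delta n/2})\big).$$
Hence $V=O(ne^{-\delta n})$.

On the excluded events, give all the weight to a richest voter. Her ratio is at most $n$ and all other ratios are zero, so $V\le n$. Altogether,
$$\mathcal V_n(\theta_n)\le e^{-\Omega(n)}+ne^{-6\sigma}+n^{k+1}\eta^{-k\alpha}e^{-(1-\eta)y}.$$
Since $6>\sqrt{8\pi}$, letting $\eta\to0$ gives $\mathcal V_n(\theta_n)\le\exp(-(\ell\sqrt{2\pi}-o(1))\,\sigma)$. Finally, $\mathcal V_n^*\le\mathcal V_n(\theta_n)$, so the upper and lower bounds match in all three claims. ∎

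## 5 Conclusions

The impossibility found by Zhang et al. does not need a dominant stakeholder. Two whales with a vanishing share of the stake can keep the power-stake ratios a constant factor apart under every weighted quota rule. The least total stake at which a fixed number of whales can prevent asymptotic balance is $\sqrt{8\pi}$ times the Euclidean norm of the ocean. Under Gamma stakes, the probability of drawing such whales determines the exponent of the optimal within-vector variance.

Two questions remain. For quotas bounded away from $1/2$, such as the effective $7\%$ quota reported for Catalyst, our lower bound applies but we have no matching construction. Also, our weights come from a polytope with exponentially many generators. We do not know whether comparable balance can be achieved by efficiently computable rules, or by rules that resist wallet splitting.
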